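# Sharp High-SNR Remainders in the Weighted Cramér–Rao Bound for One-Bit Threshold Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimation of a location parameter by sensors that each send one bit, obtained by comparing a noisy observation with a threshold fixed in advance. Ribeiro and Giannakis bounded the weighted Cramér–Rao bound of such a network from below. For Gaussian noise and a sufficiently wide Gaussian weight, they placed the optimum within about 14% of their bound. For Gaussian noise, we add an explicit remainder that holds for every weight covered by their theorem. With a Gaussian weight this remainder is asymptotically exact: as the signal-to-noise ratio $\gamma$ grows, the relative gap is $(2+o(1))e^{-2\omega_0^2\gamma}$, where $\omega_0\in(2.82,2.83)$ is the first zero of the Fourier transform of the one-bit information kernel. For a Gaussian weight and any noise density with an integrable information kernel, we determine the best exponential rate of decay of the gap. In Gaussian noise we also find its leading term for uniform weights, with a constant given by a variational problem, and for generalized Gaussian weights whose exponent is not an even integer.**

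***Index Terms*—Cramér–Rao bound, one-bit quantization, parameter estimation, wireless sensor networks.**

## I. Introduction

In a wireless sensor network, communication is often so costly that each node can report only one bit about its measurement. The simplest such bit records whether the measurement exceeds a threshold. In Gaussian noise, a threshold located at the true parameter inflates the asymptotic variance by only $\pi/2$, but the loss grows rapidly as the two move apart [13]. A network without feedback must therefore spread its thresholds over the plausible parameter values.

Ribeiro and Giannakis [14] chose the thresholds to minimize the Cramér–Rao lower bound (CRLB) averaged against a weight function. Their Theorem 1 bounds this minimum from below and gives a condition for equality. For Gaussian noise and a sufficiently wide Gaussian weight, their upper bound is larger by a factor of about 1.14. Kipnis and Duchi [9] later developed the local asymptotic minimax theory of threshold designs and computed optimal designs numerically. Identical quantizers were optimized under related criteria in [8], [19]. In statistics, this is a Bayesian design problem, for which optimality conditions and support sizes have been studied [1], [4]. Other work treats adaptive or nonthreshold quantizers [2], [9]–[11]. These can avoid the linear growth of the variance with the parameter range, and they lie outside our scope.

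Our subject is the gap between the best threshold design and the bound of [14]. To our knowledge, its order has not been determined for either of the weights considered there. For Gaussian noise, we show that *the Fisher information of every design has no component at a certain frequency*, which gives a stronger lower bound (Section III). For Gaussian weights, *the added term is asymptotically the entire gap at high signal-to-noise ratio (SNR)*. The construction behind this result also yields the decay exponent for Gaussian weights under any noise with an integrable information kernel (Section IV). Returning to Gaussian noise, we find that *uniform and generalized Gaussian weights with a jump or a cusp leave much larger gaps*, and we determine their leading terms (Section V). For almost everywhere continuous weights, the Gaussian-noise lower bounds extend to biased estimators as the network grows (Section VI). Section VII evaluates the constants, and Section VIII concludes.

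## II. Problem Statement

Sensor $n$ observes $x(n)=\theta+\xi(n)$ and transmits

$$b(n)=\mathbf 1\{x(n)>\tau_n\},\qquad n=0,\ldots,N-1 .$$

The noise samples are independent, with known probability density function (pdf) $p$ and complementary distribution function $F$. The Fisher information in $b(n)$ is $\eta(\tau_n-\theta)$, where

$$\eta(x):=\frac{p^2(x)}{F(x)[1-F(x)]}$$

is the *information kernel*, taken as zero where the denominator vanishes. We assume that $I:=\int\eta<\infty$, and define the pdf $k(x):=\eta(-x)/I$.

A *design* is a probability measure $\rho$ describing the distribution of the thresholds. Its information per sensor is $S=I\,(k*\rho)$. Let the weight $W$ be a pdf with $\int W^{1/2}<\infty$. The smallest weighted CRLB is $V(W)/N$, and [14, Theorem 1] states that

$$V(W):=\inf_\rho\int\frac{W(\theta)}{S(\theta)}\,d\theta\ \ge\ V_0(W):=\frac1I\Big(\int W^{1/2}\Big)^2. \tag{1}$$

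We study the *relative gap* $\Delta:=V/V_0-1$.

Put $w:=W^{1/2}/\int W^{1/2}$. For nonnegative functions $u$ and $f$, let

$$\mathcal E(u,f):=\int\frac{(f-u)^2}{f},\qquad D(u):=\inf_{\mu\ge0}\mathcal E(u,k*\mu),$$

where $0/0:=0$ and $\mu$ ranges over nonnegative measures of arbitrary mass. If $f$ is a pdf, then $\mathcal E(w,cf)=c-2+c^{-1}\int w^2/f$. Taking first $c=1$ and then the optimal $c$ gives

$$\Delta=\inf_\rho\mathcal E(w,k*\rho)=D(w)+\tfrac14D(w)^2. \tag{2}$$

Thus the gap is the $\chi^2$ error in approximating $w$ by mixtures of shifts of $k$. A related problem, in which the error comes from limiting the number of mixture components, is treated in [12].

We write $\hat g(\zeta):=\int g(x)e^{i\zeta x}dx$. The standard normal pdf and distribution function are $\phi$ and $\Phi$, and $C,c$ denote positive constants that may change from line to line. *Whenever the noise is Gaussian, lengths are measured in units of its standard deviation $\sigma$*, so that $p=\phi$. A Gaussian weight of variance $\sigma_\theta^2$ has SNR $\gamma:=\sigma_\theta^2/\sigma^2$.

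*Remark 1:* The designs in [14] are discrete. For Gaussian noise and the weights of Sections IV and V, this restriction does not change $V$. Indeed, the design with mass proportional to $\sup_{[j,j+1]}w$ at each integer $j$ satisfies $S\ge cw$. Assign it a small fraction of the sensors, round the other thresholds to finer and finer grids, and apply dominated convergence.

## III. A Stronger Bound for Gaussian Noise

A design attains $V_0$ only if $w=k*\rho$. Since $\widehat{k*\rho}=\hat k\hat\rho$, each zero of $\hat k$ is a possible obstruction. The relevant zeros are located by the set

$$\Lambda:=\{\zeta:|\zeta|\le1\}\cup\{\omega-i\beta:\ |\omega|\le|\beta|,\ |\omega|+|\beta|\le\sqrt2\},$$

which is the convex hull of the unit disc and the points $\pm i\sqrt2$.

*Proposition 1:* For Gaussian noise, $\hat k$ has exactly two zeros in $3\Lambda$. They are simple and equal to $\pm\omega_0$, where $2.82<\omega_0<2.83$.

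*Proof:* See Appendix A.

*Theorem 1:* Let the noise be Gaussian and $\int W^{1/2}<\infty$. With $\epsilon_j:=|\hat w(j\omega_0)|$,

$$V(W)\ \ge\ V_0(W)\left[1+\frac{2\epsilon_1^2}{1+\sqrt2\,\epsilon_1+\epsilon_2}\right]. \tag{3}$$

*Proof:* Fix a design, and let $f=k*\rho$ and $\mathcal E=\mathcal E(w,f)$. Choose the phase of $g(\theta)=\cos(\omega_0\theta-\varphi)$ so that $\int wg=\epsilon_1$. Proposition 1 gives $\int fg=0$. Two applications of the Cauchy–Schwarz inequality yield

$$\epsilon_1^2\le\mathcal E\int fg^2=\frac{\mathcal E}2\Big[1+\int f\cos(2\omega_0\theta-2\varphi)\Big]\le\frac{\mathcal E}2\big[1+\epsilon_2+\sqrt{\mathcal E}\big].$$

Either $\mathcal E>2\epsilon_1^2$, or the last square root is at most $\sqrt2\epsilon_1$. In both cases (3) follows from (2). □

## IV. Gaussian Weight Functions

By Cramér's theorem, every convolution factor of a Gaussian law is Gaussian [5]. Hence, for a Gaussian weight, no design attains $V_0$ unless $k$ is itself Gaussian. We now determine how close a design can come.

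### A. Gaussian Noise

Here $w$ has variance $2\gamma$, so $\epsilon_j=e^{-j^2\omega_0^2\gamma}$. Our main result is that the remainder in (3) is then asymptotically exact, including its constant.

*Theorem 2:* For Gaussian noise and a Gaussian weight, $\Delta>0$ at every SNR. As $\gamma\to\infty$,

$$\Delta=2e^{-2\omega_0^2\gamma}\big[1+O(\gamma^{-1/2})\big]. \tag{4}$$

*Proof:* See Appendix B.

At high SNR, the 14% margin of [14] is thus replaced by an asymptotic equality, with exponent $2\omega_0^2\approx16$.

### B. General Noise

For other noise densities, the gap may be governed by a complex zero of $\hat k$ or by the tails of $k$. Call $R\ge0$ *admissible* if $\int e^{\sqrt2R|x|}k(x)dx<\infty$ and $\hat k$ has no zero in $R\Lambda$. Let $R_*\in[0,\infty]$ be the supremum of the admissible values.

*Theorem 3:* Fix any noise pdf with $I<\infty$. For Gaussian weights of variance $\sigma_\theta^2$,

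$$\liminf_{\sigma_\theta\to\infty}\frac{-\ln\Delta}{2\sigma_\theta^2}=R_*^2, \tag{5}$$

where $-\ln0:=\infty$. If $k$ has exponential moments of all orders, the lower limit is a limit.

*Proof:* See Appendix B.

For Gaussian noise, $R_*=\omega_0$. For standard logistic noise, $k=p$ and $\hat k(\zeta)=\pi\zeta/\sinh\pi\zeta$, so $R_*^2=1/2$. For Cauchy noise, $R_*=0$, and the gap admits no bound of the form $Ce^{-c\sigma_\theta^2}$.

## V. Nonsmooth Weight Functions

### A. Uniform Weights

The second weight considered in [14] is uniform on an interval of length $L$, for which $V_0=L/I$. Its endpoints add a fixed amount to the effective length.

*Theorem 4:* For Gaussian noise and a uniform weight,

$$V\ge\frac{L+0.43}{I}\quad\text{for every }L>0. \tag{6}$$

Moreover, $c_U:=2D(\mathbf 1_{[0,\infty)})$ is finite, and

$$V=\frac{L+c_U+o(1)}{I}\quad\text{as }L\to\infty. \tag{7}$$

*Proof:* See Appendix C.

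### B. Generalized Gaussian Weights

A cusp at which the weight is positive can be reproduced up to a frequency that grows logarithmically with the SNR. The cutoff depends on

$$\beta_0:=\min\{|\operatorname{Im}z|:\ \Phi(z)=0,\ z\in\mathbb C\}.$$

The tabulated zeros of the complementary error function [6] give $\beta_0\approx2.816$. This constant is distinct from $\omega_0$, and its numerical value is not used in the proofs.

*Theorem 5:* Let the noise be Gaussian and $W(\theta)\propto\exp(-2|\theta/s|^\alpha)$, where $\alpha>0$ is fixed and is not an even integer. As $s\to\infty$,

$$\Delta\sim\frac{2\,\Gamma(1+\alpha)^2\sin^2(\pi\alpha/2)}{\pi(2\alpha+1)\,\Gamma(1+1/\alpha)}\left(\frac{\beta_0}{\alpha s\ln s}\right)^{2\alpha+1}. \tag{8}$$

*Proof:* See Appendix D.

For a Laplacian weight, (8) reads $\Delta\sim\frac{2}{3\pi}\beta_0^3(s\ln s)^{-3}$.

## VI. Arbitrary Estimators

The CRLB concerns unbiased estimators. Two standard tools, the van Trees inequality [7] and one-step estimation [17], show that $V$ also governs the mean-square error of arbitrary ones. Define

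$$\mathcal R_N:=\inf\int W(\theta)\,\mathrm E_\theta(\hat\theta-\theta)^2d\theta,$$

where the infimum is over all $N$-tuples of thresholds fixed in advance and all estimators based on the resulting bits.

*Proposition 2:* For Gaussian noise and an almost everywhere continuous weight, $\liminf_{N\to\infty}N\mathcal R_N\ge V(W)$. If $W$ also has moments of all orders, then $N\mathcal R_N\to V(W)$.

*Proof:* See Appendix E.

In particular, Theorems 2, 4 and 5 describe the best attainable mean-square error when $N\to\infty$ is taken first.

## VII. Numerical Results

The proof of Proposition 1 uses twelve values of $\eta=\phi^2/[\Phi(1-\Phi)]$. They are listed below with error less than $10^{-7}$.

| $x$ | $\eta(x)$ | $x$ | $\eta(x)$ | $x$ | $\eta(x)$ |
|---|---|---|---|---|---|
| 0 | 0.6366198 | 2 | 0.1311151 | 4 | 0.0005655 |
| 0.5 | 0.5809917 | 2.5 | 0.0497871 | 4.5 | 0.0000752 |
| 1 | 0.4386289 | 3 | 0.0145699 | 5 | 0.0000077 |
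| 1.5 | 0.2690685 | 3.5 | 0.0032745 | 5.5 | 0.0000006 |

The trapezoidal approximation to $\hat\eta(\omega)$ is

$$K(\omega):=\tfrac12\eta(0)+\sum_{j\ge1}\eta(j/2)\cos(j\omega/2).$$

The terms with $j\ge12$ total less than $10^{-7}$, because $\eta(x)\le(|x|+1.6)\phi(x)$ (Appendix A). Therefore, with errors below $1.5\times10^{-6}$,

$$K(0)=1.8063946,\quad K(2.82)=1.159\times10^{-4},\quad K(2.83)=-1.357\times10^{-4}. \tag{9}$$

Appendix A bounds the discretization error, giving in particular $I=1.80639\ldots$.

## VIII. Concluding Remarks

For nonadaptive threshold quantizers in Gaussian noise, we strengthened the weighted bound of [14] and determined its high-SNR gap for three families of weights. *The gap is exponentially small for Gaussian weights, of order $(s\ln s)^{-2\alpha-1}$ for the weights of Theorem 5, and of order $1/L$ for uniform weights.* For Gaussian weights, we also found the decay exponent under every noise pdf with $I<\infty$.

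We have no closed form for $c_U$, and the exponents $\alpha=4,6,\ldots$ are not covered. The lower bounds (3) and (6) hold at every SNR, whereas the matching upper bounds are asymptotic.

## Appendix A: Proof of Proposition 1

Let $m(z):=\Phi(-z)/\phi(z)=\int_0^\infty e^{-zt-t^2/2}dt$. Write $\eta=\phi h$, so that $h(x)=1/m(x)+1/m(-x)$. Sampford [15] proved that $1/m$ is convex on $\mathbb R$, with derivative in $(0,1)$. Hence $h$ is even, convex and 1-Lipschitz, with minimum $h(0)=\sqrt{8/\pi}<1.6$. Below, $Z$ is standard normal.

*1) Discretization error:* We use the classical strip estimate for the trapezoidal rule [16]. Let $z=x+iy$ with $x\ge0$ and $|y|\le3/2$. Then

$$\operatorname{Re}\Phi(z)=\Phi(x)+\phi(x)\int_0^{|y|}e^{t^2/2}\sin(xt)\,dt\ge\tfrac12 .$$

Indeed, the integral is nonnegative for $x\le2$, while $\Phi(2)-\frac32e^{9/8}\phi(2)>\frac12$ covers $x\ge2$. If $Y$ is standard Cauchy, its symmetry gives

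$$\operatorname{Re}m(z)=\pi\,\mathrm E\phi(y-xY)\ge e^{-y^2/2}m(x).$$

Thus $\eta=\phi/(m\Phi)$ satisfies $|\eta(z)|\le2e^{y^2}\eta(x)\le19\eta(x)$. By evenness, $\eta$ is analytic and obeys this bound throughout the strip. Shifting the contour gives $|\hat\eta(\omega)|\le19Ie^{-3|\omega|/2}$, and Poisson summation yields

$$|K(\omega)-\hat\eta(\omega)|\le\frac{38I\cosh(3\omega/2)}{e^{6\pi}-1},\qquad|\omega|\le3 .$$

With (9), this proves

$$1.806392<I<1.806397,\qquad\hat\eta(2.82)>0>\hat\eta(2.83). \tag{10}$$

*2) Polynomial comparison:* Set $\tilde h(x)=1.595+0.2225x^2-0.00375x^4$, and define

$$H(\zeta):=e^{\zeta^2/2}\hat\eta(\zeta),\qquad\tilde H(\zeta):=e^{\zeta^2/2}\widehat{\phi\tilde h}(\zeta)=1.80625-0.2\zeta^2-0.00375\zeta^4 .$$

Integration by parts shows that $M_n:=\sqrt\pi\int x^{2n}\Phi(1-\Phi)$ satisfies $M_0=1$ and

$$(2n+1)M_n=2n(2n-1)M_{n-1}+2^{-n}(2n-1)!! .$$

Hence $M_1,\ldots,M_4$ are $5/6$, $43/20$, $531/56$ and $2867/48$, and $\int\tilde h^2\Phi(1-\Phi)<1.8061062$. Since $\phi/h=\Phi(1-\Phi)$, (10) gives

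$$\delta:=\int\phi\,\frac{(h-\tilde h)^2}{h}=I-3.6125+\int\tilde h^2\Phi(1-\Phi)<3.2\times10^{-6}.$$

For $\zeta=\omega-i\beta$ we have $|\cos\zeta x|^2\le\cosh2\beta x$, and

$$\int\eta(x)\cosh(2\beta x)\,dx=e^{2\beta^2}\mathrm Eh(Z+2\beta)\le e^{2\beta^2}(I+2|\beta|).$$

The Cauchy–Schwarz inequality therefore implies

$$|H(\zeta)-\tilde H(\zeta)|^2\le\delta\,e^{|\zeta|^2}(I+2|\beta|). \tag{11}$$

*3) The disc:* On $|\zeta|=3$, the right side of (11) is at most $0.026(3+\beta^2)$. Write $\zeta^2=9e^{i\psi}$, so that $\cos\psi=1-2\beta^2/9$. Then

$$|\tilde H|\ge-\operatorname{Re}(e^{-i\psi}\tilde H)=1.8-1.5025\cos\psi\ge0.2975+\beta^2/3>|H-\tilde H| .$$

The roots of $\tilde H$ have $\zeta^2\approx7.87$ and $\zeta^2\approx-61.2$. By Rouché's theorem, $H$ has exactly two zeros in the disc, counted with multiplicity. By (10) and evenness they are $\pm\omega_0$, with $\omega_0\in(2.82,2.83)$.

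*4) The rest of $3\Lambda$:* Here $|\zeta|\ge3$, $|\omega|\le|\beta|$ and $|\omega|+|\beta|\le3\sqrt2$.

If $|\omega|\ge1$, then $|\beta|\le3.243$ and $|\zeta|^2\le11.52$, so the right side of (11) is below 3. Since $\operatorname{Re}\zeta^2\le0$,

$$|\tilde H|\ge(1.80625^2+1.8^2)^{1/2}-0.00375\cdot11.52^2>2,$$

and $H\ne0$.

If $|\omega|\le1$, we use $\operatorname{var}h(Z+\beta)\le1$ to obtain

$$e^{-\beta^2/2}|\hat\eta(\zeta)|=|\mathrm E[h(Z+\beta)e^{i\omega Z}]|\ge h(0)e^{-1/2}-(1-e^{-1})^{1/2}>0 .\qquad\square$$

## Appendix B: Proof of Theorems 2 and 3

The following lemma converts a signed approximate solution of $k*r=u$ into a nonnegative one. Fix $a$ with $\int_{-a}^ak\ge1/2$, and let $\|g\|_*:=\int\sup_{|y-x|\le a}|g(y)|\,dx$. Note that $\|k*g\|_*\le\|g\|_*$.

*Lemma 1:* Let $u\ge0$ and $r=r_+-r_-$ be integrable, and put $\nu=u-k*r$. If $|\nu|\le\delta u$ on an interval $J$, with $\delta<1$, then

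$$D(u)\le\frac1{1-\delta}\int_J\frac{\nu^2}{u}+\int r_-+4\|\nu\mathbf 1_{J^c}\|_* .$$

*Proof:* Let $m(x)=2\sup_{|y-x|\le a}|\nu\mathbf 1_{J^c}|(y)$, so that $k*m\ge|\nu|$ off $J$. Put $g=k*(r_-+m)$ and $f=k*(r_++m)=u-\nu+g$. On $J$, the Cauchy–Schwarz inequality gives $(f-u)^2/f\le\nu^2/(u-\nu)+g$. Off $J$ we have $f\ge u$, so $(f-u)^2/f\le f-u\le g+k*m$. Integrating proves the claim. □

Center the weight at zero, and let $v=2\sigma_\theta^2$ be the variance of $w$. Constants below do not depend on $v$, which is taken large.

*1) Upper bound on the gap in Theorem 3:* Fix $0<R<R_*$ and $0<T<\sqrt2R$, and let $J=[-Tv,Tv]$. We show that $D(w)=O(e^{-vT^2/2})$. Define

$$G(\zeta,x):=e^{-v\zeta^2/2-i\zeta x}=e^{-x^2/(2v)}e^{-v(\zeta+ix/v)^2/2}.$$

Its integral over any horizontal line is $2\pi w(x)$. For $\zeta=\omega-i\beta$,

$$|G(\zeta,x)|=\exp(-v|\zeta|^2/2+v\beta^2-\beta x). \tag{12}$$

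For $|t|\le T$, put $\zeta_t^\pm=\pm\sqrt{R^2-t^2/4}-it/2$ and

$$r_t(x):=\frac1{2\pi}\int_{\zeta_t^-}^{\zeta_t^+}\frac{G(\zeta,x)}{\hat k(\zeta)}\,d\zeta,$$

where the path is the arc of $|\zeta|=R$ through $-iR$. The symmetry $\zeta\mapsto-\bar\zeta$ shows that $r_t$ is real. Let $t(x)$ be $x/v$ clipped to $[-T,T]$, and set $r(x)=r_{t(x)}(x)$.

*Residual on $J$.* Let $\theta=tv\in J$. Convolution with $k$ cancels the denominator in $r_t$, after which the arc can be replaced by its chord. Thus $w(\theta)-(k*r_t)(\theta)$ is the integral of $G/2\pi$ over the two horizontal rays leaving $\zeta_t^\pm$. By (12), it is $O(e^{-vR^2/2-\theta^2/(4v)})$.

The difference $r(x)-r_t(x)$ is an integral over two arcs on which $\beta$ lies between $t/2$ and $x/(2v)$. The convex function $v\beta^2-\beta x$ is minimized at $x/(2v)$, so on these arcs it is at most its value at $t/2$. Hence

$$|r(x)-r_t(x)|\le Ce^{-vR^2/2-\theta^2/(4v)}e^{T|\theta-x|/2}.$$

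Integrating against $k(\theta-x)$, we obtain

$$|w(\theta)-(k*r)(\theta)|\le Ce^{-vR^2/2-\theta^2/(4v)},\qquad\theta\in J. \tag{13}$$

Since $T^2<2R^2$, the residual $\nu=w-k*r$ has exponentially small $\sup_J|\nu|/w$. Also, $\int_J\nu^2/w\le Cv^{3/2}e^{-vR^2}$.

*Positivity on $J$.* For $x=tv\in J$, deform the arc into the two segments joining $-it$ to $\zeta_t^\pm$. They lie in the convex set $R\Lambda$. Their directions $d_\pm=\zeta_t^\pm+it$ satisfy $\operatorname{Re}d_\pm^2\ge R^2-T^2/2>0$. Thus, uniformly on $J$,

$$\begin{aligned}r(x)&=\frac{e^{-x^2/(2v)}}{2\pi}\sum_\pm\pm d_\pm\int_0^1\frac{e^{-vy^2d_\pm^2/2}}{\hat k(-it+yd_\pm)}\,dy\\&=w(x)\Big[\frac1{\hat k(-it)}+O(v^{-1/2})\Big].\end{aligned} \tag{14}$$

The second line uses the Lipschitz continuity of $1/\hat k$. Since $\hat k(-it)=\int e^{tx}k(x)dx$ is positive and continuous in $t$, we have $cw\le r\le Cw$ on $J$.

*Tails.* For $x>Tv$, use the segments with $t=T$. On them $\beta\ge T/2$ and $|G(\zeta,Tv)|\le e^{-vT^2/2}$, so $|G(\zeta,x)|\le e^{-Tx/2}$. The left tail is treated in the same way. Therefore

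$$0\le r\le Cw\ \text{ on }J,\qquad|r(x)|\le Ce^{-T|x|/2}\ \text{ off }J. \tag{15}$$

Both $w$ and $k*w$ are bounded by $Ce^{vT^2/2-T|x|}$. Since $|\nu|\le w+k*|r|$, (15) implies

$$\int r_-+\|\nu\mathbf 1_{J^c}\|_*\le Ce^{-vT^2/2}. \tag{16}$$

Lemma 1 gives $D(w)=O(e^{-vT^2/2})$. By (2), the lower limit in (5) is at least $R_*^2$ when $R_*>0$.

When $R_*=0$, it suffices to show that $\Delta$ stays bounded. Take $\rho$ to have density $w$. Then $k*w\ge cw(\theta)e^{-a|\theta|/v}$, and $\int w^2/(k*w)=O(1)$.

*2) Lower bound on the gap in Theorem 3:* Suppose that $T>0$ and that, for all large $v$, some $f=k*\rho$ has $\mathcal E(w,f)\le\delta_v:=e^{-vT^2/2}$. We show that every $R<T/\sqrt2$ is admissible.

Since $(\sqrt f-\sqrt w)^2\le(f-w)^2/f$, every function $0\le\varphi\le1$ satisfies

$$\int\varphi f\le2\int\varphi w+2\delta_v,\qquad\int\varphi w\le2\int\varphi f+2\delta_v. \tag{17}$$

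Let $\varphi_{A,t}(x)=\min\{1,e^{A(x-tv)}\}$. Shifting its argument by $y$ changes it by a factor between $e^{-A|y|}$ and $e^{A|y|}$. Hence, for fixed $0\le t\le T$,

$$\int\varphi_{t,t}\,d\rho\le C\int\varphi_{t,t}f\le Ce^{-vt^2/2}. \tag{18}$$

*Moments.* Let $a_*=\sup\{A:\int e^{A|x|}k<\infty\}$, and suppose that $a_*<T$. Take $0<t<a_*$, or $t=0$ if $a_*=0$. We claim that, for each $\kappa>0$ and large $v$,

$$\rho([(t-\kappa)v,\infty))\ge cv^{-1/2}e^{-vt^2/2}. \tag{19}$$

For $t>0$, choose $A\in(t,a_*)$. The moment of order $A$ and (17) give

$$\int\varphi_{A,t}\,d\rho\ge c\int\varphi_{A,t}f\ge cv^{-1/2}e^{-vt^2/2}.$$

By (18), the points $x<(t-\kappa)v$ contribute at most $Ce^{-(A-t)\kappa v}e^{-vt^2/2}$ to the left side, which proves (19). For $t=0$, use instead

$$\tfrac14-\delta_v\le\int_0^\infty f\le\rho([-\kappa v,\infty))+\int_{\kappa v}^\infty k .$$

By (17), $\int_{Tv}^\infty f\le4\delta_v$. With (19), this yields

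$$\int_{(T-t+\kappa)v}^\infty k\le C\sqrt v\,e^{-v(T^2-t^2)/2}$$

for all large $v$. Reflection gives the same bound for the left tail. Letting $\kappa\to0$ and $t\to a_*$ shows that $a_*\ge(T+a_*)/2$, a contradiction. Thus $a_*\ge T$.

*Zeros.* Suppose that $\hat k(\zeta)=0$ at an interior point $\zeta=\omega-i\beta$ of $(t/\sqrt2)\Lambda$, where $t<T$. By reflection we may take $\beta\ge0$. Then $|\omega|+\beta<t$, and $|\zeta|^2<t^2/2$ if $\beta<t/2$. Set

$$g(\theta)=e^{i\zeta\theta}\mathbf 1\{\theta\le tv\},\qquad M=e^{v(\beta^2-\omega^2)/2},\qquad m=e^{v(\beta t-t^2/2)}=o(M).$$

For $\theta>tv$ we have $e^{\beta\theta}\le e^{(\beta-t)tv}e^{t\theta}$. Consequently $|\int gw|\ge M-m$. The same inequality, together with $\hat k(\zeta)=0$ and $|g|\le e^{\beta tv}$, gives

$$\Big|\int g(\theta)k(\theta-x)\,d\theta\Big|\le Ce^{\beta tv}\varphi_{t,t}(x).$$

By (18), $|\int gf|\le Cm$. On the other hand, the Cauchy–Schwarz inequality and (17) give

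$$\Big|\int g(w-f)\Big|^2\le\delta_v\int|g|^2f\le2\delta_v\int|g|^2w+2m^2 .$$

If $\beta\ge t/2$, then $\int|g|^2w\le e^{v(2\beta t-t^2/2)}$, and the right side is at most $4m^2$. If $\beta<t/2$, then $\delta_v\int|g|^2w\le\delta_ve^{2\beta^2v}=o(M^2)$. Both cases contradict $|\int g(w-f)|\ge M-Cm$. This proves (5).

The argument about zeros needs only a sequence $v\to\infty$. When all exponential moments are finite, it therefore bounds the upper limit as well. □

*3) Theorem 2:* Positivity and the lower bound follow from Theorem 1. For the upper bound, take $R=3$ and $T=4.2$, and put $\epsilon=e^{-v\omega_0^2/2}$. Note that $\omega_0^2<T^2/2<9$. Define $r$ as in part 1. Estimate (13) remains valid, since it requires only that $\hat k$ not vanish on the circle.

There are now two poles inside the circle. Because $\hat k$ is even, the substitution $\zeta\mapsto-\zeta$ and the residue theorem give

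$$r(x)-r(-x)=\frac1{2\pi}\oint\frac{G(\zeta,x)}{\hat k(\zeta)}\,d\zeta=\frac{2\epsilon\sin\omega_0x}{\hat k'(\omega_0)} .$$

We switch this term off with an error function, a device from the asymptotics of a pole near a saddle point [18]. With $q(x)=\int_x^\infty w$, let

$$\tilde r(x):=r(x)-\frac{2\epsilon\sin\omega_0x}{\hat k'(\omega_0)}\,q(x).$$

Since $q(x)+q(-x)=1$, the function $\tilde r$ is even.

We next verify (14) for $x=tv\ge0$. For $t\ge1$, the deformation takes place in $\operatorname{Im}\zeta\le-1/2$ and meets no pole, by Proposition 1. For $0\le t<1$, use the segments from $-it$ to $\zeta_1^\pm$, followed by the arcs to $\zeta_t^\pm$. These paths pass below the poles at a distance bounded away from zero. The segments have $\operatorname{Re}d_\pm^2>8$, and $\operatorname{Re}(\zeta+it)^2>7$ on the arcs. Thus (14) holds uniformly for $0\le t\le T$. The bound on $r$ for $x>Tv$ is unchanged.

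For $x\ge0$ we have $q(x)\le e^{-x^2/(2v)}$. The correction is therefore $o(w)$ there, and it is at most $Ce^{-Tx/2}$ beyond $Tv$. By evenness, $\tilde r$ satisfies (15), and hence (16).

It remains to compute the residual. For $\theta\in J$, Taylor's theorem gives

$$|q(\theta-y)-q(\theta)-yw(\theta)|\le y^2\,\frac{|\theta|+|y|}{v}\,e^{T|y|}w(\theta).$$

Moreover,

$$\int k(y)\sin\omega_0(\theta-y)\,dy=0,\qquad\int yk(y)\sin\omega_0(\theta-y)\,dy=\hat k'(\omega_0)\cos\omega_0\theta .$$

Together with (13), these show that $\nu=w-k*\tilde r$ satisfies, on $J$,

$$\nu(\theta)=2\epsilon w(\theta)\Big[\cos\omega_0\theta+O\Big(\frac{1+|\theta|}v\Big)\Big]+O\big(e^{-9v/2-\theta^2/(4v)}\big).$$

Hence $\sup_J|\nu|/w$ is exponentially small, and $\int_J\nu^2/w\le2\epsilon^2[1+O(v^{-1/2})]$. The terms in (16) are exponentially smaller than $\epsilon^2$. Lemma 1 and (2) give (4). □

## Appendix C: Proof of Theorem 4

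Let $D_L=D(\mathbf 1_{[0,L]})$. Since $D$ is homogeneous of degree one, (2) gives

$$IV=L+D_L+\frac{D_L^2}{4L}. \tag{20}$$

*1) The bound (6):* For $L\le2$, the classical inequality $\eta\le2/\pi$ [13] gives $V\ge\pi/2>2.43/I$. Let $L\ge2$. The properties of $h$ in Appendix A imply $h(x-\frac12)h(x+\frac12)\ge h(x)^2-\frac14$, and so

$$k(x-\tfrac12)k(x+\tfrac12)\ge e^{-1/4}(1-\pi/32)k(x)^2\ge0.7k(x)^2 .$$

By the arithmetic–geometric mean inequality, $k(x-\frac12)+0.28k(x+\frac12)\ge0.88k(x)$. Every $f=k*\mu$ inherits this linear inequality.

For $0<\theta<\frac12$, put $f_0=f(\theta)$ and $f_1=f(\theta+\frac12)$. The values of the integrand of $\mathcal E(\mathbf 1_{[0,L]},f)$ at $\theta-\frac12$, $\theta$ and $\theta+\frac12$ sum to at least

$$1.88f_0+f_0^{-1}+0.72f_1+f_1^{-1}-4\ge2\sqrt{1.88}+2\sqrt{0.72}-4>0.43 .$$

Integrating over $\theta$ and adding the disjoint contribution of the other endpoint gives $D_L\ge0.43$.

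*2) The limit (7):* We use the following observation. If $0\le u\le1$ and $\mathcal E(u,k*\mu)\le C$, then

$$\sup_j\mu([j,j+1])\le C'. \tag{21}$$

This holds because $f\le2u+(f-u)^2/f$ and $k$ is bounded below on $[-1,1]$.

Lebesgue measure on $[0,\infty)$ has finite cost for $u=\mathbf 1_{[0,\infty)}$, so $c_U<\infty$. Take any $\mu$ of finite cost for this $u$. By (21), $f=k*\mu$ is bounded and Lipschitz. Finite cost then forces $f\to1$ at $+\infty$. Since $f$ is positive, $f\ge c$ on $[0,\infty)$.

Let $\tilde\mu,\tilde f$ be the reflections of $\mu,f$ about $L/2$. Let $\lambda$ equal 1 to the left of $L/3$ and 0 to the right of $2L/3$, and be linear in between. By (21), uniformly,

$$k*[\lambda\mu+(1-\lambda)\tilde\mu]=g+O(1/L),\qquad g:=\lambda f+(1-\lambda)\tilde f .$$

Convexity gives $\int_0^L(g-1)^2/g\le2\int_0^\infty(f-1)^2/f$. The $O(1/L)$ perturbation changes the left side by $O(L^{-1/2})$. The cost outside $[0,L]$ is at most $2\int_{-\infty}^0f+o(1)$. Optimizing over $\mu$ yields $\limsup D_L\le c_U$.

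Conversely, take measures $\mu_L$ of cost at most $D_L+1/L$. By (21), every sequence of them has a vaguely convergent subsequence, along which $k*\mu_L$ converges pointwise. Fatou's lemma bounds the lower limit of the cost on $(-\infty,L/2)$ by $c_U/2$ from below. Reflection gives the same bound on the other half. Hence $D_L\to c_U$, and (20) proves (7). □

## Appendix D: Proof of Theorem 5

*Lemma 2:* For Gaussian noise, $P(\omega):=e^{\beta_0|\omega|}\hat k(\omega)$ and each of its derivatives are bounded on $|\omega|\ge1/2$. There is an integer $n\ge1$ such that, for all small $\lambda>0$ and all $j\ge1$,

$$|\{\omega\in[j,j+1]:|P(\omega)|\le\lambda\}|\le C\lambda^{1/n}. \tag{22}$$

*Proof:* The function $\Phi$ has a complex zero. Otherwise, Hadamard's theorem would make it the exponential of a polynomial of degree at most two, which is not a distribution function. The poles of $\eta$ are the zeros of $\Phi(\pm z)$, and they are simple because $\Phi'\ne0$. In each horizontal strip, $\eta(z)\sim z\phi(z)$ as $\operatorname{Re}z\to+\infty$. Each strip therefore contains finitely many poles, and $\beta_0$ is attained and positive.

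Shifting the Fourier contour slightly above height $\beta_0$ gives, for $\omega>0$,

$$P(\omega)=\sum_{l=1}^{n_0}c_le^{ia_l\omega}+P_1(\omega).$$

Here the $a_l$ are real and distinct, $c_l\ne0$, and $P_1$ tends to zero with all its derivatives. This proves boundedness.

Invertibility of the Vandermonde matrix gives $\max_{m<n_0}|P^{(m)}(\omega)|\ge c$ for large $\omega$. Analyticity and compactness then give $\max_{m\le n}|P^{(m)}|\ge c$ on $[1,\infty)$ for some $n$. On every interval of a sufficiently small fixed length, one of these derivatives stays at least $c/2$ in modulus. Now (22) follows from the sublevel estimate [3]: if $m\ge1$ and $|g^{(m)}|\ge c$ on an interval, then $\{|g|\le\lambda\}$ has measure at most $C_m(\lambda/c)^{1/m}$ there. □

Put $u(x)=e^{-|x/s|^\alpha}$, $\Omega=\alpha\ln s/\beta_0$ and $A=2\Gamma(1+\alpha)\sin(\pi\alpha/2)$. Since $\int u=2s\Gamma(1+1/\alpha)$, by (2) it suffices to prove

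$$D(u)\sim\frac{A^2}{\pi(2\alpha+1)}\,s^{-2\alpha}\Omega^{-2\alpha-1}. \tag{23}$$

Rotating the Fourier contour through $\vartheta=\frac\pi4\min(1,1/\alpha)$ gives, for $\omega>0$,

$$\hat u(\omega)=\omega^{-1}\Psi\big((s\omega)^{-\alpha}\big),\qquad\Psi(y):=2\operatorname{Re}\int_0^{e^{i\vartheta}\infty}e^{iz-yz^\alpha}dz .$$

The function $\Psi$ is smooth on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi'(0)=A$. Thus, uniformly on $|\omega|\ge1/2$,

$$\hat u(\omega)=(A+o(1))s^{-\alpha}|\omega|^{-1-\alpha},\qquad|\hat u^{(j)}(\omega)|\le C_js^{-\alpha}|\omega|^{-1-\alpha}. \tag{24}$$

*1) Lower bound:* We may restrict attention to $f=k*\mu$ of cost at most 1, so that (21) holds. Fix a real, even, smooth function $g$ with compact support in $\{|y|\ge1+\delta\}$, where $\delta>0$. Define $\psi$ by $\hat\psi(\omega)=2s^{-\alpha}\Omega^{-1-\alpha}g(\omega/\Omega)$. Then $\sup|\psi|\to0$.

The pointwise inequality $(f-u)^2/f\ge2u(\sqrt{1+\psi}-1)-\psi f$, together with $u\le1$, gives

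$$\mathcal E(u,f)\ge\int u\psi-\frac{1+o(1)}4\int\psi^2-\int(k*\psi)\,d\mu .$$

By Lemma 2 and two integrations by parts, $|(k*\psi)(x)|\le Cs^{-2\alpha-\alpha\delta}/(1+x^2)$. By (21), the last term is negligible. Parseval's identity and (24) yield

$$\liminf_{s\to\infty}s^{2\alpha}\Omega^{2\alpha+1}D(u)\ge\frac1{2\pi}\int\big[2A|y|^{-1-\alpha}g(y)-g(y)^2\big]dy .$$

Letting $g$ approach $A|y|^{-1-\alpha}\mathbf 1\{|y|>1\}$ in $L^2$ gives the constant in (23).

*2) Upper bound:* Fix $0<\delta<1/2$, and choose smooth even cutoffs with values in $[0,1]$:

- $\chi_0$ is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$;
- $\chi_1$ is supported in $\{|y|\le1-\delta\}$ and equals 1 on $\{|y|\le1-2\delta\}$.

With $\lambda=\Omega^{-n(2\alpha+2)}$, set

$$\chi(\omega)=\chi_1(\omega/\Omega)\big[1-\chi_0(P(\omega)/\lambda)\big].$$

For large $s$, $\chi=1$ on $[-1,1]$. Define $r=r_0+r_1$ by $\hat r_0=\chi_0\hat u/\hat k$ and $\hat r_1=(\chi-\chi_0)\hat u/\hat k$. The residual $\nu=u-k*r$ has transform $(1-\chi)\hat u$.

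On the support of $\chi$ we have $|P|\ge\lambda/2$ and $e^{\beta_0|\omega|}\le s^{\alpha(1-\delta)}$. By Lemma 2 and (24), the $j$th derivatives of $\hat r_1$ and $\hat\nu$ have $L^1$ norms at most $C_j\lambda^{-j-1}s^{-\alpha\delta}$. Therefore

$$|r_1(x)|+|\nu(x)|\le C_j\lambda^{-1}s^{-\alpha\delta}(1+\lambda|x|)^{-j}\quad\text{for every }j.$$

On $J=[-\sqrt s,\sqrt s]$, we have $u\to1$ and $r_1,\nu\to0$ uniformly. The restrictions of $r_1$ and $\nu$ to $J^c$ have $\|\cdot\|_*$ norms that are *negligible*, meaning $O(s^{-j})$ for every $j$.

Next, $r_0=\kappa*u$ for a fixed Schwartz function $\kappa$ with integral 1. The part of $\kappa$ outside $J$ makes a negligible contribution in $L^1$. The remaining convolution equals $(1+o(1))u$ uniformly on $|x|\le s(\ln s)^{2/\alpha}$, and has negligible $L^1$ norm elsewhere. Hence $\int r_-$ is negligible.

Lemma 1 now gives $D(u)\le(1+o(1))\int\nu^2$, up to a negligible term. By (22) and (24),

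$$\int\nu^2\le\frac1\pi\int_{(1-2\delta)\Omega}^\infty\hat u(\omega)^2d\omega+Cs^{-2\alpha}\Omega^{-2\alpha-2}.$$

Substituting (24) and letting $\delta\to0$ proves (23). □

## Appendix E: Proof of Proposition 2

*1) Lower bound:* Let $S_N$ be the information per sensor of the chosen thresholds. The van Trees inequality [7] states that, for any estimator and any nonzero $g\in C_c^1(\mathbb R)$,

$$\int g^2\,\mathrm E_\theta(\hat\theta-\theta)^2d\theta\ge\frac{(\int g^2)^2}{N\int g^2S_N+4\int(g')^2}.$$

Take nearly optimal schemes along a sequence realizing the lower limit. Along a subsequence, their empirical designs converge vaguely to a measure of mass at most one. Then $S_N$ converges boundedly to its information function $S$. For any finite family with $\sum g_j^2\le W$ and any $\delta>0$,

$$\liminf N\mathcal R_N\ge\sum_j\frac{(\int g_j^2)^2}{\int g_j^2(S+\delta)} .$$

An almost everywhere continuous $W$ can be approximated from below in $L^1$ by such sums, with arbitrarily short supports. Since $S$ is uniformly continuous, the right side approaches $\int W/(S+\delta)$. Letting $\delta\to0$ gives the lower bound $\int W/S\ge V$.

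*2) Upper bound:* Fix a design $\rho$ with information $S$ and $\int W/S<\infty$, and fix $0<\delta<1$. Let $a=N^{1/20}$, and let $U$ be uniform on $[-2a,2a]$.

Draw $\lceil\delta N\rceil$ thresholds independently from $U$. If $\bar b$ is the average of their bits, put $\tilde\theta=4a\bar b-2a$. Its mean is that of $x(n)$ clipped to $[-2a,2a]$. For $|\theta|\le a$, Hoeffding's inequality shows that $d:=\theta-\tilde\theta$ satisfies $|d|\le N^{-2/5}$, except with probability at most $2e^{-c\delta N^{1/10}}$.

Draw the other $N'$ thresholds independently from $(1-\delta)\rho+\delta U$. The information $S_\delta$ of this design is Lipschitz, uniformly in $N$, and is at least $c\delta/a$ on $[-a-1,a+1]$. With $h=\eta/\phi$, let $\hat\theta$ be

$$\tilde\theta+\frac1{N'S_\delta(\tilde\theta)}\sum_n h(\tau_n-\tilde\theta)\big[b(n)-F(\tau_n-\tilde\theta)\big]$$

clipped to $[-a,a]$, where the sum runs over these $N'$ sensors.

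Given $\tilde\theta$ with $|d|\le N^{-2/5}$, Taylor's theorem shows that each summand has mean $dS_\delta(\tilde\theta)+O(d^2)$ and second moment $S_\delta(\tilde\theta)+O(|d|)$. Hence, uniformly on $|\theta|\le a$,

$$\mathrm E_\theta(\hat\theta-\theta)^2\le\frac{1+o(1)}{N'S_\delta(\theta)}+O(N^{-3/2}).$$

For $|\theta|>a$, the squared error is at most $4\theta^2$. By the moment assumption, this region contributes $o(1/N)$. Some deterministic choice of thresholds performs at least as well as the random one. Thus $\limsup N\mathcal R_N\le(1-\delta)^{-2}\int W/S$. Let $\delta\to0$ and optimize over $\rho$. □
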